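\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\hx}{\hat{\bx}}
\newcommand{\hy}{\hat{\by}}
\newcommand{\hlam}{\hat{\bl}}
\newcommand{\vf}{\tilde v_f}
\newcommand{\vg}{\tilde v_g}
\newcommand{\Lf}{\tilde L_f}
\newcommand{\Lg}{\tilde L_g}
\newcommand{\sA}{\tilde\sigma_{\bA}}
\newcommand{\sB}{\tilde\sigma_{\bB}}
\newcommand{\opt}{\mathrm{opt}}
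\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Tracking Bound\\ for Online Proximal-ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the online proximal-ADMM of Zhang, Dall'Anese and Hong, which follows the solution of a time-varying, linearly constrained, strongly convex problem using one iteration per time step. Their tracking theorem is given a short proof: one estimate for the primal steps is added to one estimate for the dual step, and no auxiliary parameters have to be tuned. Three constants in the printed theorem are wrong, as explicit examples show. The theorem is proved with these constants corrected, under the original assumptions and for the whole original range of step sizes. The corrected bound can hold with equality at every time.
\end{abstract}

\section{Introduction}

In power systems, communication networks and signal processing, the data of an optimization problem may change before an iterative solver has converged~\cite{survey}. One then runs a single iteration for each new set of data and asks how far the iterates lag behind the moving solution. The model studied here is
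\begin{equation}\label{P1}
\textrm{(P1)}\qquad \min_{\bx\in\mathbb{R}^m,\ \by\in\mathbb{R}^n}\ f^{(k)}(\bx)+g^{(k)}(\by)
\quad\text{s.t.}\quad \bA^{(k)}\bx+\bB^{(k)}\by=\bb^{(k)},
\end{equation}
where $k=0,1,\dots$ is time and the costs are strongly convex, but not necessarily smooth.

For static problems, \cite{dengyin} proves linear convergence of the alternating direction method of multipliers (ADMM) under combinations of strong convexity, smoothness and rank conditions. For time-varying problems, \cite{ling} treats consensus constraints; \cite{simonetto} derives tracking bounds from contraction properties of fixed-point iterations; and \cite{bastianello} regularizes the dual problem to deal with rank deficiency. Dual regularization is analyzed in~\cite{koshal}, and perturbed dual updates for nonconvex problems in~\cite{hajinezhad,zhou}.

Zhang, Dall'Anese and Hong~\cite{zdh} combine proximal gradient steps with a perturbed dual step. Their main theorem bounds the tracking error without smoothness of the costs or rank conditions. Its proof, the only one we know of, splits five cross terms using five free parameters, collects seven squared norms, and then chooses the parameters to satisfy seven scalar inequalities.

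The contributions of the present paper are as follows:
\begin{itemize}
\item We prove the theorem by adding two inequalities. The simplification comes from keeping the constraint residual, which \cite{zdh} eliminates in favor of dual iterates. The dual estimate then reduces to convexity of the squared norm, and the two step-size limits are read off from the Cauchy--Schwarz inequality.
\item We show that \cite[Theorem~1]{zdh} is false as printed, and we correct the three constants listed in Table~\ref{tab}. None of the corrections can be omitted, and the corrected bound is attained.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
 & \textbf{Printed in \cite{zdh}} & \textbf{Proved here} & \textbf{Counterexample}\\
\hline\hline
Contraction factor & $1/(1+\delta)$ & $1/\sqrt{1+\delta}$ & Section~\ref{ex:root}\\
\hline
Upper limit on $\delta$ & set by the largest step sizes & set by the step sizes in use & Section~\ref{ex:step}\\
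\hline
Weight of $\sigma_{\bl}^2$ & $2$ & $1/(\beta\gamma^2)$ & Section~\ref{ex:drift}\\
\hline
\end{tabular}
\caption{The three corrections, in the notation of Section~\ref{sec:conv}.}\label{tab}
\end{table}

Several ingredients are borrowed. As in \cite{zdh,dengyin}, we start by applying strong monotonicity to the optimality conditions of the subproblems. The intermediate multiplier is adapted from He and Yuan~\cite{heyuan}. Pairing a primal and a dual inequality through the residual is how Sabach and Teboulle~\cite{sabach} obtain sublinear rates for unperturbed Lagrangian methods; see \cite{luyang} for other short proofs of sublinear rates. The bound on the regularization error follows \cite[Proposition~3.1]{koshal}. The passage from contraction to tracking is the usual one~\cite{simonetto,zdh}. Every step is proved below.

Sections~\ref{sec:prob} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} states the results, Section~\ref{sec:ex} gives the examples, and the Appendix contains the proofs.

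\section{Problem Formulation}\label{sec:prob}

Each cost in~\eqref{P1} is split as $f^{(k)}=f_0^{(k)}+f_1^{(k)}$ and $g^{(k)}=g_0^{(k)}+g_1^{(k)}$. The parts $f_1^{(k)},g_1^{(k)}$ are differentiable. The parts $f_0^{(k)},g_0^{(k)}$ carry the nonsmooth terms, including the indicator functions of any convex constraint sets.\footnote{Vector norms are Euclidean, matrix norms are spectral, and $\|\bw\|_{\bG}^2=\bw^T\bG\bw$. Statement and equation numbers of \cite{zdh} refer to its arXiv version.}

\begin{assumption}\label{A1}
For every $k$, the gradients $\nabla f_1^{(k)},\nabla g_1^{(k)}$ are Lipschitz with constants $\Lf,\Lg$, and $f^{(k)},g^{(k)}$ are proper, closed and strongly convex with constants $\vf,\vg>0$. In particular,
\begin{equation}\label{mono}
\langle \mathbf{s}-\mathbf{s}',\bx-\bx'\rangle\ge\vf\|\bx-\bx'\|^2
\qquad\text{for all }\mathbf{s}\in\partial f^{(k)}(\bx),\ \mathbf{s}'\in\partial f^{(k)}(\bx'),
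\end{equation}
and likewise for $g^{(k)}$ with $\vg$.
\end{assumption}

This is Assumption~1 of \cite{zdh}. The square in~\eqref{mono} is missing from the display there, but is present in the proof.

\section{Online Proximal-ADMM with a Perturbed Dual Step}\label{sec:alg}

Let $\beta,\gamma>0$ with $\beta\gamma<1$. The smooth part of the perturbed augmented Lagrangian is
\begin{align*}
\mathcal{L}_1^{(k)}(\bx,\by;\bl)={}&f_1^{(k)}(\bx)+g_1^{(k)}(\by)+\frac{\beta}{2}\|\bA^{(k)}\bx+\bB^{(k)}\by-\bb^{(k)}\|^2\\
&-(1-\beta\gamma)\langle\bl,\bA^{(k)}\bx+\bB^{(k)}\by-\bb^{(k)}\rangle .
\end{align*}
Given step sizes $\alpha_1,\alpha_2>0$, the algorithm of \cite{zdh} computes $\bw^{(k)}=(\bx^{(k)},\by^{(k)},\bl^{(k)})$ as follows:\footnote{The primal steps are also written in \cite{zdh} with a proximal operator whose scaling is left implicit. We use the explicit minimizations, on which the proof in \cite{zdh} is based.}
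\begin{subequations}\label{alg}
\begin{align}
\by^{(k)}&\in\arg\min_{\by}\ g_0^{(k)}(\by)+\big\langle\nabla_{\by}\mathcal{L}_1^{(k)}(\bx^{(k-1)},\by^{(k-1)};\bl^{(k-1)}),\by\big\rangle+\frac{\|\by-\by^{(k-1)}\|^2}{2\alpha_2},\label{alg:y}\\
\bx^{(k)}&\in\arg\min_{\bx}\ f_0^{(k)}(\bx)+\big\langle\nabla_{\bx}\mathcal{L}_1^{(k)}(\bx^{(k-1)},\by^{(k)};\bl^{(k-1)}),\bx\big\rangle+\frac{\|\bx-\bx^{(k-1)}\|^2}{2\alpha_1},\label{alg:x}\\
\bl^{(k)}&=(1-\beta\gamma)\bl^{(k-1)}-\beta\big(\bA^{(k)}\bx^{(k)}+\bB^{(k)}\by^{(k)}-\bb^{(k)}\big).\label{alg:l}
\end{align}
\end{subequations}
The minimizers are taken to exist, which is automatic when $f_0^{(k)}$ and $g_0^{(k)}$ are convex.

\section{Convergence Analysis}\label{sec:conv}

The algorithm tracks the approximate Karush--Kuhn--Tucker (AKKT) point $\bw^{*,(k)}=(\bx^{*,(k)},\by^{*,(k)},\bl^{*,(k)})$. With the time index suppressed, it is defined by
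\begin{equation}\label{akkt}
\bA^T\bl^*\in\partial f(\bx^*),\qquad \bB^T\bl^*\in\partial g(\by^*),\qquad \gamma\bl^*=\bb-\bA\bx^*-\bB\by^* .
\end{equation}
This point exists and is unique, because \eqref{akkt} is the optimality condition for minimizing the strongly convex function $f(\bx)+g(\by)+\frac1{2\gamma}\|\bA\bx+\bB\by-\bb\|^2$. The next two assumptions collect the remaining bounds used in~\cite{zdh}.

\begin{assumption}\label{A2}
For every $k$, problem~\eqref{P1} has a KKT point, that is, a solution of~\eqref{akkt} with $\gamma$ replaced by $0$, such that $\|\bx^{\opt,(k)}\|\le\sigma_1$, $\|\by^{\opt,(k)}\|\le\sigma_2$ and $\|\bl^{\opt,(k)}\|\le\mathcal{M}$.
\end{assumption}

\begin{assumption}\label{A3}
For every $k$, $\|\bA^{(k)}\|\le\sA$ and $\|\bB^{(k)}\|\le\sB$. Writing $\Delta$ for the change from time $k-1$ to time $k$,
\[
\|\Delta\bx^*\|\le\sigma_{\bx},\quad\|\Delta\by^*\|\le\sigma_{\by},\quad\|\Delta\bA\|\le\sigma_{\bA},\quad\|\Delta\bB\|\le\sigma_{\bB},\quad\|\Delta\bb\|\le\sigma_{\bb}.
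\]
\end{assumption}

As in \cite{zdh}, set $\bG=\operatorname{diag}(\frac1{\alpha_1}\bI,\frac1{\alpha_2}\bI,\frac1\beta\bI)$, $\mathcal{J}(\sigma)=\sigma+\sqrt\gamma\mathcal{M}c$, and
\begin{gather*}
\bar\alpha_1=\Big((1+\beta\gamma)\sA^2+\frac{\Lf^2}{\vf}\Big)^{-1},\qquad
\bar\alpha_2=\frac{\vg}{2\beta^2\sB^4+\Lg^2},\\
\sigma_{\bl}=\sA\sigma_{\bx}+\sB\sigma_{\by}+\sigma_{\bb}+\sigma_{\bA}\mathcal{J}(\sigma_1)+\sigma_{\bB}\mathcal{J}(\sigma_2).
\end{gather*}
Here $c$ is any constant such that the primal parts of the AKKT and KKT points always lie within $\sqrt\gamma\mathcal{M}c$ of each other. It is left unspecified in \cite[(13)]{zdh}. The Appendix shows that $c=\frac12\min(\vf,\vg)^{-1/2}$ is valid.

\begin{theorem}[{corrected form of \cite[Theorem~1]{zdh}}]\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold. Suppose that $\beta+\beta\gamma\le1$, $0<\alpha_1\le\bar\alpha_1$, $0<\alpha_2\le\bar\alpha_2$, and
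\begin{equation}\label{delta}
0<\delta\le\min\Big(\alpha_1\vf,\ \frac{\alpha_2\vg}{2},\ \beta\gamma\Big).
\end{equation}
Then, for any starting point and every $k\ge1$, the iterates~\eqref{alg} satisfy
\begin{equation}\label{bound}
\|\bw^{(k)}-\bw^{*,(k)}\|_{\bG}\le\frac{\|\bw^{(k-1)}-\bw^{*,(k-1)}\|_{\bG}+\psi}{\sqrt{1+\delta}},
\qquad
\psi:=\Big(\frac{\sigma_{\bx}^2}{\alpha_1}+\frac{\sigma_{\by}^2}{\alpha_2}+\frac{\sigma_{\bl}^2}{\beta\gamma^2}\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{main},
\begin{equation}\label{asym}
\limsup_{k\to\infty}\|\bw^{(k)}-\bw^{*,(k)}\|_{\bG}\le\frac{\psi}{\sqrt{1+\delta}-1}.
\end{equation}
\end{corollary}

\begin{corollary}\label{cor2}
For $\alpha_1=\bar\alpha_1$ and $\alpha_2=\bar\alpha_2$, condition~\eqref{delta} is exactly the condition printed in \cite[(18)]{zdh}:
\[
0<\delta\le\bar\delta:=\min\Bigg(\frac{\vf}{(1+\beta\gamma)\sA^2+\Lf^2/\vf},\ \frac{\vg^2}{4\beta^2\sB^4+2\Lg^2},\ \beta\gamma\Bigg).
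\]
\end{corollary}

\textit{Remark.} The corrections give up nothing that the argument of \cite{zdh} establishes. First, Lemma~1 of that paper contracts the \emph{squared} norm by $1/(1+\delta)$, and the square root is lost when the lemma is applied. Second, its conditions (43)--(44), with the parameters chosen there, require $\delta\le\alpha_1\vf$ and $\delta\le\alpha_2\vg/2$, although its theorem allows $\delta=\bar\delta$ for all step sizes. Third, its drift term is computed for $\beta=\frac12$ and $\gamma=1$, where $1/(\beta\gamma^2)=2$.

\section{Examples}\label{sec:ex}

Each of the first three examples shows that Theorem~\ref{main} becomes false if one correction is undone. The fourth shows that the theorem is sharp. We take $g=g_1=y^2/2$ on $\mathbb{R}$ throughout, and $\iota$ is the indicator function of the line $\{\bx\in\mathbb{R}^2:x_2=0\}$. For readability, some bounds in Assumption~\ref{A3} are set to zero. The three violations are strict, so they persist with small positive bounds, as \cite{zdh} requires.

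\subsection{The square root is needed}\label{ex:root}
Consider the static problem with $f_0=\iota$, $f_1=\frac12(x_1+2x_2)^2$ and constraint $x_2+y=0$. All four parts of the cost are convex, $\bw^*=\mathbf{0}$, and $\psi=0$. We have $\Lf=5$ and $\vf=\vg=\Lg=\sA=\sB=1$. Choose $\beta=\frac12$, $\gamma=1$ and the largest step sizes $\alpha_1=\frac2{53}$, $\alpha_2=\frac23$, so that $\delta=\bar\delta=\frac2{53}$ is admissible. Starting from $\bx^{(0)}=(51,-4)$ and $y^{(0)}=\lambda^{(0)}=0$, one step gives $x_1^{(1)}=51-\frac{2}{53}\cdot43=\frac{2617}{53}$. Since $\|\bx^{(0)}\|^2=2617$,
\[
\frac{\|\bw^{(1)}\|_{\bG}^2}{\|\bw^{(0)}\|_{\bG}^2}\ge\frac{2617}{2809}>0.93>\Big(\frac{53}{55}\Big)^2=\frac1{(1+\delta)^2}.
\]

\subsection{The rate depends on the step sizes}\label{ex:step}
Consider the static scalar problem with $f=f_1=x^2/2$ and constraint $x=0$. Again $\bw^*=\mathbf{0}$ and $\psi=0$. From $\bw^{(0)}=(1,0,0)$ we obtain
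\[
\|\bw^{(1)}\|_{\bG}/\|\bw^{(0)}\|_{\bG}\ge x^{(1)}=1-(1+\beta)\alpha_1 .
\]
The right-hand side tends to $1$ as $\alpha_1\to0$, whereas $\bar\delta>0$ does not depend on $\alpha_1$.

\subsection{The dual drift depends on $\beta$ and $\gamma$}\label{ex:drift}
Let $f=f_1=x^2/2$, with constraint $ax=b^{(k)}$, where $a>0$, $b^{(0)}=0$, and $b^{(k)}=1$ for $k\ge1$. Use the largest step sizes and start at $\bw^{(0)}=\bw^{*,(0)}=\mathbf{0}$. Then
\[
\bw^{*,(1)}=\frac{(a,0,1)}{a^2+\gamma},\qquad \bw^{(1)}=\big(\alpha_1\beta a,\ 0,\ \beta-\alpha_1\beta^2a^2\big).
\]
We may take $\sigma_{\bx}=a/(a^2+\gamma)$, $\sigma_{\by}=0$ and $\sigma_{\bl}=1+a\sigma_{\bx}$. As $a\to0$, the printed drift term $(\sigma_{\bx}^2/\alpha_1+2\sigma_{\bl}^2)^{1/2}$ tends to $\sqrt2$. The error $\|\bw^{(1)}-\bw^{*,(1)}\|_{\bG}$ tends to $(1-\beta\gamma)/(\gamma\sqrt\beta)$, which equals $\frac32\sqrt2$ for $\beta=\gamma=\frac12$.

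\subsection{The corrected bound is attained}\label{ex:sharp}
This example is in the spirit of the adversarial sequences of~\cite{madden}. Let $\bA,\bB,\bb$ be zero, $\beta=\frac12$, $\gamma=1$ and $L\ge\sqrt2$. Take $f_0=\frac12x_1^2+\iota$ and $f_1=Lx_1x_2$. Assumption~\ref{A1}, which does not ask $f_1$ to be convex, holds with $\vf=1$ and $\Lf=L$. With the largest step sizes we may take $\delta=\alpha_1=L^{-2}$, and the $\bx$-step is the linear map
\[
(x_1,x_2)\mapsto\Big(\frac{x_1-\delta Lx_2}{1+\delta},\,0\Big).
\]
It sends $(L,-1)$ to $(L,0)$. Hence it sends the unit vector $\bu$ along $(L,-1)$ to $\bR\bu/\sqrt{1+\delta}$, for a plane rotation $\bR\ne\bI$.

At time $k$, rotate $f_0$ and $f_1$ by $\bR^{k-1}$ and center them at $\bx^{*,(k)}=-\sigma_{\bx}\sum_{j=0}^{k-1}\bR^{j}\bu$. These centers are bounded because $\bR\neq\bI$, and $\psi=\sigma_{\bx}/\sqrt{\alpha_1}$. Starting from $\bw^{(0)}=\mathbf{0}$, the variables $y$ and $\lambda$ stay zero, and induction gives
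\[
\bx^{(k)}-\bx^{*,(k)}=t_k\bR^k\bu,\qquad t_0=0,\qquad t_k=\frac{t_{k-1}+\sigma_{\bx}}{\sqrt{1+\delta}} .
\]
Thus \eqref{bound} is an equality for every $k$, and so is~\eqref{asym}.

\section{Conclusion}
The tracking bound for online proximal-ADMM follows from one primal and one dual estimate, linked by the constraint residual. With three constants corrected, it holds for all the step sizes of \cite{zdh} and is sharp under the assumptions made there. We have not studied whether the factor $1/(1+\delta)$ can be recovered under stronger assumptions, such as strong convexity of the smooth parts.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{main}}

We first analyze a single iteration, with the time index suppressed.

\begin{lemma}\label{lem}
In the setting of Theorem~\ref{main}, fix the data of one time instant, and let one iteration of~\eqref{alg} take $\bw=(\bx,\by,\bl)$ to $\bw_+=(\bx_+,\by_+,\bl_+)$. Then
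\[
(1+\delta)\|\bw_+-\bw^*\|_{\bG}^2\le\|\bw-\bw^*\|_{\bG}^2 .
\]
\end{lemma}

\begin{proof}
A hat denotes the deviation from $\bw^*$, as in $\hx_+=\bx_+-\bx^*$. Put $\theta=\beta\gamma\in(0,1)$ and $\br=\bA\hx_++\bB\hy_+$.

\emph{Dual step.} By \eqref{alg:l} and~\eqref{akkt}, $\hlam_+=(1-\theta)\hlam-\beta\br$. Equivalently,
\[
(1+\theta)\hlam_++\beta\br=(1-\theta)\big[(1+\theta)\hlam\big]+\theta\big[-\beta\br\big].
\]
By convexity, the squared norm of this vector is at most $(1-\theta)(1+\theta)^2\|\hlam\|^2+\theta\beta^2\|\br\|^2$. Expanding the square and dividing by $\beta(1+\theta)$ gives
\begin{equation}\label{dual}
\frac{1+\theta}{\beta}\|\hlam_+\|^2+2\langle\hlam_+,\br\rangle+\frac{\beta(1-\theta)}{1+\theta}\|\br\|^2\le\frac{1-\theta^2}{\beta}\|\hlam\|^2 .
\end{equation}

\emph{Primal steps.} Let $\bnu=(1-\theta)\bl-\beta(\bA\bx+\bB\by_+-\bb)=\bl_++\beta\bA(\bx_+-\bx)$. The optimality conditions of \eqref{alg:x} and~\eqref{alg:y} read
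\begin{align*}
\tfrac1{\alpha_1}(\bx-\bx_+)+\bA^T\bnu+\nabla f_1(\bx_+)-\nabla f_1(\bx)&\in\partial f(\bx_+),\\
\tfrac1{\alpha_2}(\by-\by_+)+\bB^T\bnu+\nabla g_1(\by_+)-\nabla g_1(\by)+\beta\bB^T\bB(\by_+-\by)&\in\partial g(\by_+).
\end{align*}
Compare these with~\eqref{akkt} by strong monotonicity~\eqref{mono}, and add. The multiplier terms sum to $\langle\bnu-\bl^*,\br\rangle\le\langle\hlam_+,\br\rangle+\beta\sA\|\br\|\|\bx-\bx_+\|$. Using the Lipschitz bounds, we get
\begin{align}
\vf\|\hx_+\|^2+\vg\|\hy_+\|^2\le\langle\hlam_+,\br\rangle
&+\Big[\tfrac1{\alpha_1}\langle\bx-\bx_+,\hx_+\rangle+p\|\bx-\bx_+\|\Big]\nonumber\\
&+\Big[\tfrac1{\alpha_2}\langle\by-\by_+,\hy_+\rangle+q\|\by-\by_+\|\Big],\label{sum}
\end{align}
where $p=\Lf\|\hx_+\|+\beta\sA\|\br\|$ and $q=(\Lg+\beta\sB^2)\|\hy_+\|$. Twice the first bracket equals
\[
\frac{\|\hx\|^2-\|\hx_+\|^2-\|\bx-\bx_+\|^2}{\alpha_1}+2p\|\bx-\bx_+\|\ \le\ \frac{\|\hx\|^2-\|\hx_+\|^2}{\alpha_1}+\alpha_1p^2,
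\]
and the second bracket is bounded in the same way. By Cauchy--Schwarz and $\alpha_i\le\bar\alpha_i$,
\begin{align*}
\alpha_1p^2&\le\alpha_1\Big(\frac{\Lf^2}{\vf}+(1+\theta)\sA^2\Big)\Big(\vf\|\hx_+\|^2+\frac{\beta^2\|\br\|^2}{1+\theta}\Big)\le\vf\|\hx_+\|^2+\frac{\beta^2\|\br\|^2}{1+\theta},\\
\alpha_2q^2&\le\alpha_2\big(\Lg^2+2\beta^2\sB^4\big)\big(1+\tfrac12\big)\|\hy_+\|^2\le\tfrac32\vg\|\hy_+\|^2 .
\end{align*}
Doubling \eqref{sum} therefore yields
\begin{equation}\label{primal}
\frac{1+\alpha_1\vf}{\alpha_1}\|\hx_+\|^2+\frac{1+\alpha_2\vg/2}{\alpha_2}\|\hy_+\|^2
\le\frac{\|\hx\|^2}{\alpha_1}+\frac{\|\hy\|^2}{\alpha_2}+2\langle\hlam_+,\br\rangle+\frac{\beta^2}{1+\theta}\|\br\|^2 .
\end{equation}

Now add \eqref{dual} and~\eqref{primal}. The inner products cancel, and the terms in $\|\br\|^2$ can be dropped because $\beta\le1-\theta$. By~\eqref{delta}, each of $1+\alpha_1\vf$, $1+\alpha_2\vg/2$ and $1+\theta$ is at least $1+\delta$. The lemma follows.
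\end{proof}

Lemma~\ref{lem} at time $k$ and the triangle inequality give
\[
\sqrt{1+\delta}\,\|\bw^{(k)}-\bw^{*,(k)}\|_{\bG}\le\|\bw^{(k-1)}-\bw^{*,(k-1)}\|_{\bG}+\|\Delta\bw^*\|_{\bG},
\]
so it remains to show that $\|\Delta\bw^*\|_{\bG}\le\psi$. At any fixed time, applying~\eqref{mono} to the AKKT and KKT points gives
\[
\vf\|\bx^*-\bx^{\opt}\|^2+\vg\|\by^*-\by^{\opt}\|^2\le\langle\bl^*-\bl^{\opt},-\gamma\bl^*\rangle\le\gamma\|\bl^*\|\big(\mathcal{M}-\|\bl^*\|\big)\le\frac{\gamma\mathcal{M}^2}{4}.
\]
This justifies the stated value of $c$. For any valid $c$, we have $\|\bx^*\|\le\mathcal{J}(\sigma_1)$ and $\|\by^*\|\le\mathcal{J}(\sigma_2)$ at all times. The last equation in~\eqref{akkt} then gives
\[
\gamma\|\Delta\bl^*\|=\big\|\Delta\bb-\bA^{(k)}\Delta\bx^*-\bB^{(k)}\Delta\by^*-(\Delta\bA)\bx^{*,(k-1)}-(\Delta\bB)\by^{*,(k-1)}\big\|\le\sigma_{\bl}.
\]
Together with $\|\Delta\bx^*\|\le\sigma_{\bx}$ and $\|\Delta\by^*\|\le\sigma_{\by}$, this shows $\|\Delta\bw^*\|_{\bG}\le\psi$. \qed

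\subsection{Proofs of Corollaries~\ref{cor1} and~\ref{cor2}}

Let $\rho=(1+\delta)^{-1/2}$. Iterating~\eqref{bound} bounds the error at time $k$ by $\rho^k\|\bw^{(0)}-\bw^{*,(0)}\|_{\bG}+\psi\sum_{j=1}^k\rho^j$, which tends to $\psi/(\sqrt{1+\delta}-1)$. This proves Corollary~\ref{cor1}. For Corollary~\ref{cor2}, substitute $\bar\alpha_1$ and $\bar\alpha_2$ in~\eqref{delta}. \qed

\begin{thebibliography}{99}

\bibitem{survey}
E.~Dall'Anese, A.~Simonetto, S.~Becker, and L.~Madden, ``Optimization and learning with information streams: Time-varying algorithms and applications,'' arXiv:1910.08123, 2019.

\bibitem{dengyin}
W.~Deng and W.~Yin, ``On the global and linear convergence of the generalized alternating direction method of multipliers,'' \emph{J. Sci. Comput.}, vol.~66, no.~3, 2016.

\bibitem{ling}
Q.~Ling and A.~Ribeiro, ``Decentralized dynamic optimization through the alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~5, 2014.

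\bibitem{simonetto}
A.~Simonetto, ``Time-varying convex optimization via time-varying averaged operators,'' arXiv:1704.07338, 2017.

\bibitem{bastianello}
N.~Bastianello, A.~Simonetto, and R.~Carli, ``Distributed prediction-correction ADMM for time-varying convex optimization,'' arXiv:2009.08335, 2020.

\bibitem{koshal}
J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Multiuser optimization: Distributed algorithms and error analysis,'' \emph{SIAM J. Optim.}, vol.~21, no.~3, 2011.

\bibitem{hajinezhad}
D.~Hajinezhad and M.~Hong, ``Perturbed proximal primal--dual algorithm for nonconvex nonsmooth optimization,'' \emph{Math. Program.}, vol.~176, 2019.

\bibitem{zhou}
Y.~Zhou, X.~Shi, L.~Guo, J.~Cao, and M.~Abdel-Aty, ``Perturbed proximal gradient ADMM for nonconvex composite optimization,'' arXiv:2504.12759, 2025.

\bibitem{zdh}
Y.~Zhang, E.~Dall'Anese, and M.~Hong, ``Online proximal-ADMM for time-varying constrained convex optimization,'' arXiv:2005.03267, 2020.

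\bibitem{heyuan}
B.~He and X.~Yuan, ``On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method,'' \emph{SIAM J. Numer. Anal.}, vol.~50, no.~2, 2012.

\bibitem{sabach}
S.~Sabach and M.~Teboulle, ``Faster Lagrangian-based methods in convex optimization,'' arXiv:2010.14314, 2020.

\bibitem{luyang}
H.~Lu and J.~Yang, ``On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM,'' arXiv:2305.02165, 2023.

\bibitem{madden}
L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.

\end{thebibliography}
\end{document}
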